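# Singularity probability for Kendall's tau

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kendall rank correlation matrix of $n$ observations of $p$ variables has rank at most $M=n(n-1)/2$. We ask how likely it is to be singular when $p\le M$ and the variables are independent and continuous. For every $2\le p\le M-1$ the probability is $(1+o(1))\,p(p-1)/n!$. Thus singularity is almost always caused by two variables that rank the observations identically or in reverse. At $p=M$ the probability is $(n!)^{-1+o(1)}$. We also find the sharp exponent for the probability of a kernel of higher dimension.

## 1. Introduction

Consider $p$ independent real random variables with continuous distribution functions. We observe them $n$ times independently and write $w_{ki}$ for the $i$-th observation of the $k$-th variable. Set
$$M:=\frac{n(n-1)}2 .$$
All limits are taken as $n\to\infty$, and $p$ may depend on $n$.

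### 1.1. Kendall rank correlation matrix

The ranking of the observations by the $k$-th variable is recorded in the vector
$$v_k:=\big(\operatorname{sign}(w_{ki}-w_{kj})\big)_{i<j}\in\{\pm1\}^M .$$
Let $\mathcal V$ be the set of the $n!$ possible *ranking vectors*. Reversing a ranking shows that $\mathcal V=-\mathcal V$. The $v_k$ are independent and uniform on $\mathcal V$, and we extend them to an infinite i.i.d. sequence. If $V_d$ is the $d\times M$ matrix with rows $v_1,\dots,v_d$, the Kendall rank correlation matrix is
$$K:=\frac1M V_pV_p' .$$
It is singular exactly when $v_1,\dots,v_p$ are linearly dependent.

### 1.2. Motivation

Bao [2] proved the Tracy–Widom law for the largest eigenvalue of $K$ when $p$ is proportional to $n$. His proof splits the rows by the Hoeffding decomposition and shows that, at the upper edge, the nonlinear part acts as the shift $\frac13I_p$. The linear part has rank at most $n-1$, as do the Pearson and Spearman matrices. For $p\ge n$, therefore, $K$ can be invertible only because of its nonlinear part. We ask up to which dimension, and with what probability, this part keeps $K$ invertible.

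Espana, Le Coz and Smerlak [4] use the invertibility of $K$ for $p>n$ in portfolio selection. They place the onset of zero eigenvalues at $M$ by counting dimensions; see also [3]. That count proves singularity for $p>M$. It does not settle the case $p\le M$, since the rows take finitely many values and $K$ is singular with positive probability for every $p\ge2$. We know of no earlier estimate of this probability.

For matrices with independent entries the question goes back to Komlós [10]. Kahn, Komlós and Szemerédi [9] obtained an exponential bound for random sign matrices, and Tikhomirov [15] found the sharp exponent. Exact asymptotics for other discrete distributions appear in [6, 11].

Two recent papers treat rows with strongly dependent entries. Luh [12] proves linear independence of random Boolean tensor powers at the dimension threshold. The closest work is that of Jiang [7]. It shows that $(n-1)^2+1$ random permutation matrices are dependent with probability $(e^{3/2}+o(1))n^2e^{-n}$, and that obstructions other than sparse ones have probability $o(e^{-Cn})$ for every fixed $C$. For $K$, the main term itself has size $e^{-(1+o(1))n\log n}$, so estimates on a smaller scale are needed.

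### 1.3. Global behavior of the spectrum

Let $Y_c$ have the Marchenko–Pastur law with parameter $c$. When $p/n\to c$, the limiting spectral distribution of $K$ is the law of $\frac13+\frac23Y_c$ [1]. For $p$ of order $M$, the following is known.

**Theorem 1.1** (Theorem 2 of [3]). *If $p/M\to c\in(0,\infty)$, the empirical spectral distribution of $K$ converges weakly, almost surely, to the law of $Y_c/3$.*

For $c\le1$ this gives $\dim\ker K=o(p)$, which leaves invertibility open. We do not use these results below.

### 1.4. Main results

**Theorem 1.2** (Singularity probability). *Fix $\varepsilon>0$. For all sufficiently large $n$ and all $2\le p\le M$,*
$$\Big|\mathbb P(\det K=0)-\frac{p(p-1)}{n!}\Big|\le\frac{3^n}{(n!)^2}+(n!)^{-(1-\varepsilon)(M-p+1)} .$$
*In particular, uniformly in $2\le p\le M-1$,*
$$\mathbb P(\det K=0)=(1+o(1))\frac{p(p-1)}{n!}.\tag{1.1}$$

**Theorem 1.3** (Rankings in a random span). *Fix $\varepsilon>0$. For all sufficiently large $n$, with probability at least $1-e^{-M/25}$, the real span of $v_1,\dots,v_{M-1}$ contains at most $(n!)^\varepsilon$ elements of $\mathcal V$.*

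**Corollary 1.4** (Dimension of the kernel). *Uniformly in $1\le r\le n/(60\log n)$ and $r+1\le p\le M+r-1$,*
$$\mathbb P(\dim\ker K\ge r)=(n!)^{-(1+o(1))r}.$$
*In particular, $\mathbb P(\det K=0)=(n!)^{-1+o(1)}$ when $p=M$.*

**Remark 1.5.** Outside the range of $p$ in the corollary, the probability is $0$ or $1$. We expect (1.1) to hold at $p=M$ as well, but for this one value we prove only the exponent.

### 1.5. Proof strategy

We reduce the rows modulo a power of three, $N\approx(n!)^{1-\varepsilon}$, and count the vectors $a$ that annihilate them. Counting kernel vectors over finite groups is an established route to invertibility; see [5, 13] and also [7]. Here the expected count is useless as it stands. With probability $e^{-O(np)}$, every variable ranks the first half of the sample below the second half, and this event produces about $N^{M/2}$ kernel vectors.

The first step is to discard the vectors responsible. We examine $a$ modulo $3,9,27,\dots$ and stop at the first modulus where $\langle a,v\rangle$ vanishes with the wrong probability. At that point the probability is too large by a factor of at most $4$. It remains to show that a uniformly random $a$ rarely stops.

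Stopping at a threshold and randomizing the coefficients are ideas of Tikhomirov [15], who also combines $L^\infty$ and $L^2$ estimates for random averages. Our version needs no rounding. It cuts the ranking into about $\log^2n$ independent blocks, which together retain almost all of its entropy. This proves Theorem 1.3.

The second step gives the constant in (1.1). We need to show that relations other than $v_k=\pm v_{k'}$ are much less likely than any single value of a row, so bounding the number of rankings in a span is not enough. We instead compute a signed first moment over the retained vectors $a$. Polynomial extrapolation reduces this computation to about $\log^2n$ rows, where short relations can be counted directly. A stopping-time argument controls the truncation.

### 1.6. Notation and organization

We write $v$ for a uniform element of $\mathcal V$, independent of the $v_k$. Put $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(t)=\exp(2\pi\mathrm it)$. For $a\in\mathbb T^M$, let
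$$\varphi(a):=\mathbb E\chi(\langle a,v\rangle),\qquad \mu(a):=\mathbb P(\langle a,v\rangle=0\text{ in }\mathbb T).$$
Let $\Gamma_\ell:=3^{-\ell}\mathbb Z/\mathbb Z$. Norms of functions on $\Gamma_\ell$ refer to the uniform probability measure. A *unit* is a residue modulo $3^\ell$ that is not divisible by $3$. From Section 4 on, $n$ is sufficiently large in terms of $\varepsilon$.

We use two elementary facts repeatedly.

* **(F1)** A $q$-dimensional subspace over $\mathbb F_3$ contains at most $2^q$ sign vectors, because some $q$ coordinates determine its elements. This observation is due to Odlyzko [14].
* **(F2)** An integer $q\times L$ matrix of rank $q$ modulo $3$ maps $\Gamma_\ell^L$ onto $\Gamma_\ell^q$, because one of its maximal minors is a unit.

Section 2 gives two applications, and Section 3 states the basic estimates. Sections 4 and 5 carry out the two steps above. Section 6 proves the main results. The supplementary material proves the lemmas of Section 3 and Lemma 5.3.

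## 2. Applications

Under independence, the Kendall matrix of $p$ variables is invertible with probability tending to one precisely when $n\ge(1+\sqrt{1+8p})/2$. The Pearson and Spearman matrices require $n\ge p+1$.

The results also apply to interpolation with the Kendall kernel of [8]. Suppose that an unknown score $u\mapsto\langle c,u\rangle$ on rankings, with $c\in\mathbb R^M$, is evaluated at $M+r-1$ independent uniform rankings. By Corollary 1.4, for fixed $r\ge 1$ these values fail to determine $c$ with probability $(n!)^{-r+o(1)}$. Thus the smallest possible number of evaluations is enough with high probability.

## 3. Anti-concentration and short relations

**Lemma 3.1.** *For every $n\ge2$ and $a\in\mathbb T^M$,*
$$|\varphi(a)|\le\exp\Big(-\frac1{4n}\sum_{i<j}\sin^2(2\pi a_{ij})\Big).\tag{3.1}$$
*If $a\neq0$ has odd order, then $\mu(a)\le9/10$.*

Call $a\in\Gamma_\ell^L$ *$\delta$-resonant* if $\sum_{i=1}^L\sin^2(2\pi\theta a_i)\le\delta L$ for some unit $\theta$.

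**Lemma 3.2.** *For $\ell\ge1$ and $0<\delta<1$, the proportion of $\delta$-resonant elements of $\Gamma_\ell^L$ is at most*
$$3^\ell\big(e^{\sqrt\delta}(3^{-\ell}+\delta^{1/4})\big)^L .$$

**Lemma 3.3.** *For every $s\ge1$,*
$$\mathbb P\big(v\in\operatorname{span}_{\mathbb F_3}(v_1,\dots,v_s),\ v\ne\pm v_k\text{ for all }k\le s\big)\le\frac{3^s2^n}{(n!)^2}.$$

## 4. Equidistribution modulo powers of three

Fix $\varepsilon\in(0,1/2)$. Let $N=3^J$ be the largest power of $3$ not exceeding $(n!)^{1-\varepsilon}$, so that $J=O(n\log n)$. For $a\in\Gamma_J^M$, let $\operatorname{ord}(a)$ be its order and put
$$h(a):=\operatorname{ord}(a)\,\mu(a).$$
Thus $h(0)=1$. For $\ell\ge 1$, define on $\Gamma_\ell$ the function
$$D_\ell(t):=3^\ell\mathbf 1(t=0)-3^{\ell-1}\mathbf 1(3t=0)=\sum_{\theta\text{ unit}}\chi(\theta t).$$
If $a$ has order $3^\ell$, then
$$h(a)\le3h(3a),\qquad h(a)-h(3a)=\mathbb ED_\ell(\langle a,v\rangle)=\sum_{\theta\text{ unit}}\varphi(\theta a).\tag{4.1}$$

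**Definition 4.1.** Given $\kappa>0$, a nonzero $a\in\Gamma_J^M$ is *irregular* if $|h(a)-h(3a)|>e^{-\kappa n}$. A vector $a$ is *good* if none of $a,3a,9a,\dots$ is irregular, and *bad* otherwise. In particular, $0$ is good. Let $\mathcal B$ be the set of irregular $a$ for which $3a$ is good.

By telescoping and (4.1),
$$|h(a)-1|\le Je^{-\kappa n}\ \text{ for good }a,\qquad h(a)\le4\ \text{ for }a\in\mathcal B.\tag{4.2}$$

**Proposition 4.2.** *There is $\kappa=\kappa(\varepsilon)>0$ such that*
$$\sum_{a\in\mathcal B}\operatorname{ord}(a)^{-M}\max\{1,h(a)\}^M\le e^{-M/20}.$$

We prepare the proof with two lemmas. Set
$$\eta:=\varepsilon/10,\qquad m:=\lfloor n/\log^2n\rfloor,\qquad b:=\lfloor\eta n/m\rfloor .$$
Let $a$ be uniform on $\Gamma_\ell^M$, where $1\le\ell\le J$. For a set $B$ of sample labels, let $a_B$ and $v_B$ be the restrictions of $a$ and $v$ to the pairs inside $B$. Define
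$$(S_Bg)(t):=\mathbb E_v\,g(t+\langle a_B,v_B\rangle).$$
This operator depends only on $a_B$. It does not increase the $L^1$ or the $L^\infty$ norm.

**Lemma 4.3.** *Fix $\gamma>0$ and put $R=e^{\gamma n}$. Let $g$ be a deterministic function on $\Gamma_\ell$, and let $B_1,\dots,B_s$ be disjoint sets of $m$ labels, with $s\ge b$. For $n\ge n(\varepsilon,\gamma)$, with probability at least $1-30^{-M}$,*
$$\|S_{B_s}\cdots S_{B_1}g\|_\infty\le\max\big\{R\|g\|_1,\ n^{-(1-2\eta)m(s-b)}\|g\|_\infty\big\}.\tag{4.3}$$

*Proof.* Apply the operators one at a time. Let $f$ be the current function and $B$ the next block, so that $a_B$ is independent of $f$. Suppose that $\|f\|_\infty>R\|g\|_1$. Since $\|f\|_1\le\|g\|_1$, the set
$$E:=\{t:|f(t)|>\|f\|_\infty/m!\}$$
has density at most $m!/R$ in $\Gamma_\ell$.

Put $q=\lfloor\eta\log_2m!\rfloor$. Say that the step *fails* if, for some $t$, at least $2^q$ ranking vectors $u$ of $B$ satisfy $t+\langle a_B,u\rangle\in E$. By (F1), some $q$ of these vectors are then independent modulo $3$. For any fixed such $q$-tuple, (F2) shows that the values $\langle a_B,u\rangle$ are independent and uniform. The conditional probability of failure is therefore at most
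$$3^\ell\,(m!)^q\,(m!/R)^q\le R^{-q/2}.$$
Here we used $3^\ell\le n!$, $\log m!=o(n)$ and $q/\log n\to\infty$.

If the step does not fail, then, since $\log m!\sim m\log n$,
$$\|S_Bf\|_\infty\le\frac{2^q+1}{m!}\|f\|_\infty\le n^{-(1-2\eta)m}\|f\|_\infty .$$

If (4.3) is false, the supremum norm exceeds $R\|g\|_1$ throughout, and more than $b$ steps fail. This has probability at most $2^sR^{-qb/2}$. Since $qb\sim\eta^2n\log_2n$, the last quantity is less than $30^{-M}$. ∎

**Lemma 4.4.** *There are $\gamma>0$ and $\ell_0\ge2$, depending only on $\varepsilon$, such that for $\ell_0<\ell\le J$ and $a$ uniform on $\Gamma_\ell^M$,*
$$\mathbb P_a\big(|\mathbb E_vD_\ell(\langle a,v\rangle)|>e^{-\gamma n}\big)\le10^{-M}.$$

*Proof.* Choose $\delta\in(0,1)$ and $\ell_0\ge2$ with
$$e^{\sqrt\delta}(3^{-\ell_0}+\delta^{1/4})\le40^{-2/\eta^2}.$$
Put $\gamma=\delta\eta/40$ and $R=e^{\gamma n}$.

Cut the ranks $1,\dots,n$ into the following consecutive intervals:

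* $b_1:=\lfloor(1-3\eta)n/m\rfloor$ intervals of length $m$;
* one long interval of length $n_0:=\lfloor\eta n\rfloor$;
* $2b$ further intervals of length $m$;
* singletons for the remaining ranks.

Condition on the set of labels occupying each interval. There are at most $n!$ possibilities. The orders inside these blocks are independent and uniform, and all other comparisons are determined. Hence the conditional expectation of $D_\ell(\langle a,v\rangle)$ is a value of the function $(\prod_BS_B)D_\ell$. We fix the blocks and bound this function in three stages.

*First stage.* We have $\|D_\ell\|_1\le2$ and $\|D_\ell\|_\infty\le n^{(1-\varepsilon)n}$. Also $(1-2\eta)m(b_1-b)\ge(1-\varepsilon)n$. By Lemma 4.3, the first $b_1$ operators produce a function $g_1$ with $\|g_1\|_\infty\le2R$, except with probability $30^{-M}$.

*Second stage.* The long block $B$ contains at least $\eta^2M/2$ pairs. By Lemma 3.2, $a_B$ is $\delta$-resonant with probability at most $n!\,40^{-M}\le30^{-M}$. Otherwise (3.1), applied to $n_0$ labels, bounds the Fourier multiplier of $S_B$ at every unit by
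$$e^{-\delta(n_0-1)/8}\le R^{-4}.$$
The Fourier transform of $g_1$, like that of $D_\ell$, is supported on the units. By Parseval's identity, $g_2:=S_Bg_1$ satisfies
$$\|g_2\|_1\le\|g_2\|_2\le2R^{-3},\qquad \|g_2\|_\infty\le2R .$$

*Third stage.* The function $g_2$ is independent of the coefficients inside the last $2b$ blocks. By Lemma 4.3, except with probability $30^{-M}$, the final function is bounded by
$$\max\{2R^{-2},\ 2Rn^{-(1-2\eta)mb}\}\le R^{-1}.$$

A union bound over the choices of blocks gives a total exceptional probability of at most $3\,n!\,30^{-M}\le10^{-M}$. ∎

*Proof of Proposition 4.2.* Choose an absolute constant $\delta_1>0$ with
$$e^{\sqrt{\delta_1}}\big(\tfrac13+\delta_1^{1/4}\big)\le0.35,\qquad e^{\sqrt{\delta_1}}\big(\tfrac19+\delta_1^{1/4}\big)\le\tfrac18 .$$
Set $\kappa=\min\{\gamma,\delta_1/10\}$, with $\gamma$ from Lemma 4.4. If $a$ has order $3^\ell\le3^{\ell_0}$ and is not $\delta_1$-resonant, then (3.1) and (4.1) give
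$$|h(a)-h(3a)|\le3^{\ell_0}e^{-\delta_1(n-1)/8}\le e^{-\kappa n}.$$
So at these levels every irregular vector is resonant.

We now split the sum according to the order $3^\ell$.

* For $\ell=1$, Lemma 3.1 gives $h\le2.7$. By Lemma 3.2, the contribution is at most $3(0.35\cdot2.7)^M=3(0.945)^M$.
* For $2\le\ell\le\ell_0$, Lemma 3.2 and (4.2) bound the contribution by $3^\ell(4/8)^M$.
* For $\ell_0<\ell\le J$, Lemma 4.4 and (4.2) bound it by $(4/10)^M$.

Since $0.945<e^{-1/20}$, the proposition follows. ∎

From now on $\kappa$ is fixed. For $0\le d\le M-1$, define
$$\beta_d:=J\sum_{a\in\mathcal B,\ V_da=0}\operatorname{ord}(a)^{d-M}.$$

**Corollary 4.5.** *We have $\mathbb E\beta_d\le Je^{-M/20}$. Moreover, let $1\le\ell\le J$, and let $A$ be a subgroup of $\{a\in\Gamma_\ell^M:V_da=0\}$ containing a copy of $\Gamma_\ell^{M-d}$. Then the proportion of bad elements in $A$ is at most $\beta_d$.*

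*Proof.* The first claim follows from Proposition 4.2, since $\mathbb P(V_da=0)=(h(a)/\operatorname{ord}(a))^d$.

If $a\in A$ is bad, then $3^ta\in\mathcal B$ for the largest $t$ such that $3^ta$ is irregular, and $0\le t<\ell$. For fixed $t$ and uniform $a\in A$, the vector $3^ta$ is uniform on $3^tA$. This group has at least $3^{(\ell-t)(M-d)}$ elements, each of order at most $3^{\ell-t}$. Hence each $a'\in3^tA$ is taken with probability at most $\operatorname{ord}(a')^{d-M}$. Sum over $a'\in\mathcal B$ and over $t$. ∎

We will apply the corollary to the groups
$$A_d:=\{a\in\Gamma_J^M:V_da=0\},\qquad A_d^0:=\{x/N\bmod1:\ x\in\mathbb Z^M,\ V_dx=0\}.$$
The integer kernel of $V_d$ is a direct summand of $\mathbb Z^M$. Thus $A_d^0\subset A_d$ is isomorphic to $\Gamma_J^{M-\operatorname{rank}V_d}$, and both groups satisfy the hypothesis. Considering the image of multiplication by $3^{J-t}$ also gives
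$$\#\{a\in A_d:\operatorname{ord}(a)\le3^{-t}N\}\le3^{-t(M-d)}|A_d|,\qquad 0\le t\le J.\tag{4.4}$$

## 5. Truncated first moment

Let $L_d:=\mathbb Zv_1+\dots+\mathbb Zv_d+N\mathbb Z^M$, and put
$$\nu_d:=\mathbb P\big(v\in L_d,\ v\neq\pm v_k\text{ for all }k\le d\ \big|\ V_d\big).$$
This section proves the following estimate.

**Proposition 5.1.** *For $1\le d\le M-1$,*
$$\mathbb E\nu_d\le N^{d-M}+\frac{(5/2)^n}{(n!)^2}.$$

Define
$$\psi_d(a):=\mathbb E_v\big[\chi(\langle a,v\rangle)\mathbf 1(v\ne\pm v_k\text{ for all }k\le d)\big].$$
It is real by the symmetry $v\mapsto-v$, and $|\psi_d|\le1$. Set
$$X_d:=N^{d-M}|A_d|,\qquad Y_d:=N^{d-M}\sum_{a\in A_d\text{ good}}\psi_d(a),\qquad W_d:=\sum_{a\in A_d\text{ good}}\operatorname{ord}(a)^{d-M}.$$
The index of $A_{d+1}$ in $A_d$ is at most $N$, so
$$X_0=1,\qquad 1\le X_{d+1}/X_d\le N.\tag{5.1}$$
Since $A_d$ is the annihilator of $L_d$, orthogonality of characters gives
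$$X_d\nu_d=N^{d-M}\sum_{a\in A_d}\psi_d(a).\tag{5.2}$$
By Corollary 4.5, $\nu_d\le X_d\nu_d\le Y_d+X_d\beta_d$. We also have $|Y_d|\le W_d$ and $\nu_d\le1\le W_d$, the last inequality coming from $a=0$. With $T_1:=\exp(n^{9/5})$, it follows that
$$\nu_d\le Y_d+T_1\beta_d+2W_d\mathbf 1(X_d>T_1).\tag{5.3}$$

**Lemma 5.2.** *Uniformly in $1\le d\le M-1$, we have $\mathbb EY_d\le N^{d-M}+2^{n+o(n)}(n!)^{-2}$.*

**Lemma 5.3.** *For $1\le d\le M-1$, we have $\mathbb E[W_d\mathbf 1(X_d>T_1)]\le(n!)^{-2}$.*

*Proof of Proposition 5.1.* Take expectations in (5.3). Apply the two lemmas and the bound $T_1\mathbb E\beta_d\le(n!)^{-2}$ from Corollary 4.5. ∎

*Proof of Lemma 5.2.* The term $a=0$ contributes at most $N^{d-M}$. Fix $1\le\ell\le J$. Let $\mathbb E_a$ denote the average over $\Gamma_\ell^M$, and let $\mathcal G$ be the set of good vectors of order exactly $3^\ell$. For $s\ge0$, put
$$\Phi_s(a):=3^{\ell s}\,\mathbb E[\mathbf 1(V_sa=0)\psi_s(a)].$$
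The vectors in $\mathcal G$ contribute $(3^\ell/N)^{M-d}\,\mathbb E_a[\mathbf 1_{\mathcal G}\Phi_d]$ to $\mathbb EY_d$. Since $J=O(n\log n)$, it suffices to prove, uniformly in $\ell$, that
$$|\mathbb E_a[\mathbf 1_{\mathcal G}\Phi_d]|\le2^{n+o(n)}(n!)^{-2}.\tag{5.4}$$

*Reduction to few rows.* Conditioning on $v$ and using the independence of the rows, we obtain
$$\Phi_s(a)=\mathbb E_v\big[\chi(\langle a,v\rangle)H^s\big],\qquad H=H(a,v):=3^\ell\,\mathbb P(\langle a,v_1\rangle=0,\ v_1\ne\pm v\mid v).$$
For $a\in\mathcal G$, (4.2) gives
$$|H-1|\le Je^{-\kappa n}+2N/n!\le e^{-\kappa n/2}.$$
Let $s_0=\lfloor\log^2n\rfloor$, and define deterministic coefficients $c_s$ by
$$\sum_{t=0}^{s_0}\binom dt(x-1)^t=\sum_{s=0}^{s_0}c_sx^s .$$
Then $\sum_s|c_s|\le2(2M)^{s_0}=e^{O(\log^3n)}$. The binomial theorem shows that, on $\mathcal G$,
$$\Big|\Phi_d-\sum_{s\le s_0}c_s\Phi_s\Big|\le2(Me^{-\kappa n/2})^{s_0+1}\le(n!)^{-3}.$$

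By Corollary 4.5 with no rows, the complement of $\mathcal G$ in $\Gamma_\ell^M$ has density at most $Je^{-M/20}+3^{-M}$. For $s\le s_0$ we have $|\Phi_s|\le N^{s_0}=e^{o(M)}$ everywhere. We can therefore drop the indicator from these terms:
$$\mathbb E_a[\mathbf 1_{\mathcal G}\Phi_d]=\sum_{s\le s_0}c_s\,\mathbb E_a\Phi_s+O((n!)^{-3}).\tag{5.5}$$

*The estimate for few rows.* We have $\mathbb E_a\Phi_0=0$. For $1\le s\le s_0$, identity (5.2) with $3^\ell$ in place of $N$ shows that $\mathbb E_a\Phi_s$ is the expectation of
$$3^{\ell(s-M)}\,\#\{a\in\Gamma_\ell^M:V_sa=0\}\tag{5.6}$$
on the event that $v$ lies in the row span of $V_s$ modulo $3^\ell$ and differs from every $\pm v_k$, $k\le s$. In particular, it is nonnegative.

Suppose that the rows indexed by $I\subset\{1,\dots,s\}$ form a basis of the row span modulo $3$. By (F2), the quantity (5.6) is at most $N^{s-|I|}$. Given these rows, each other row lies in their $\mathbb F_3$-span with probability at most $2^s/n!$ by (F1), independently of the rest and of $v$. The vector $v$ must also lie in this span without being one of the $\pm v_k$. Lemma 3.3 now gives
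$$0\le\mathbb E_a\Phi_s\le\sum_I\Big(\frac{2^sN}{n!}\Big)^{s-|I|}\frac{3^s2^n}{(n!)^2}\le\frac{6^s2^n}{(n!)^2}.$$
Together with (5.5), this proves (5.4). ∎

## 6. Singularity probability for $K$

*Proof of Theorem 1.3.* By Corollary 4.5 and Markov's inequality, $\beta_{M-1}<2/3$ with probability at least $1-e^{-M/25}$. At least two thirds of the elements of $A_{M-1}^0$ have order $N$. On this event, one of them, say $a$, is good.

The vector $a$ comes from an integer kernel vector of $V_{M-1}$. It therefore annihilates every element of $\mathcal V$ in the real row span. By (4.2), the number of these elements is at most
$$n!\,\mu(a)\le2n!/N\le6(n!)^\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

*Proof of Corollary 1.4.* The event $v_1=\dots=v_{r+1}$ gives the lower bound $(n!)^{-r}$. If $\dim\ker K\ge r$, then some $p-r\le M-1$ rows span the remaining $r$. The conclusion of Theorem 1.3 also holds for fewer than $M-1$ rows, so
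$$\mathbb P(\dim\ker K\ge r)\le\binom pr\big((n!)^{-(1-\varepsilon)r}+e^{-M/25}\big).$$
In the stated range, $\binom pr\le n^{2r}$ and $e^{-M/25}\le(n!)^{-r}$. Since $\varepsilon$ is arbitrary, the result follows. ∎

*Proof of Theorem 1.2.* Let $\mathcal D$ be the event that $v_k=\pm v_{k'}$ for some $k<k'\le p$. These $\binom p2$ events are pairwise independent, and each has probability $2/n!$. The Bonferroni inequalities give
$$\Big|\mathbb P(\mathcal D)-\frac{p(p-1)}{n!}\Big|\le\frac{p^4}{(n!)^2}.$$
On $\mathcal D$, the matrix $K$ is singular.

Suppose that $K$ is singular and $\mathcal D$ does not occur. Take an integer relation $\sum_kx_kv_k=0$ whose coefficients have greatest common divisor $1$. Some $x_k$ is invertible modulo $N$. The corresponding row lies in the span of the others modulo $N$, and it equals none of them up to sign. By exchangeability and Proposition 5.1,
$$\mathbb P(\det K=0,\ \mathcal D^c)\le p\,\mathbb E\nu_{p-1}\le pN^{-(M-p+1)}+\frac{p\,(5/2)^n}{(n!)^2}.$$
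Finally, $N\ge(n!)^{1-\varepsilon}/3$ and $p\le n^2$. This proves the stated bound with $2\varepsilon$ in place of $\varepsilon$, which suffices. ∎

## Supplementary material

### S1. Proofs of the estimates in Section 3

*Proof of Lemma 3.1.* Let $\mathfrak m$ be the matching formed by the labels of ranks $(1,2),(3,4),\dots$. For weights $g_{ij}\in[0,1]$ with sum $G$, we claim that
$$\mathbb E\prod_{(ij)\in\mathfrak m}(1-g_{ij})\le e^{-G/(2n)}.\tag{S.1}$$

For even $n$, the matching is a uniform perfect matching, and we prove the stronger bound $e^{-G/(2(n-1))}$ by induction. The case $n=2$ is immediate. Choose a label of maximal weighted degree $\Delta$. Its partner is uniform, and deleting both labels removes weight at most $2\Delta$. The expectation is therefore at most
$$\Big(1-\frac{\Delta}{n-1}\Big)\exp\Big(-\frac{G-2\Delta}{2(n-1)}\Big)\le\exp\Big(-\frac G{2(n-1)}\Big).$$
For odd $n$, add a label with zero weights and match it to the unmatched label. This proves (S.1).

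Now condition on the unordered pair of labels at each of the rank pairs $(1,2),(3,4),\dots$. The coordinates of $v$ indexed by $\mathfrak m$ are independent uniform signs, and the others are fixed. Thus
$$|\varphi(a)|\le\mathbb E\prod_{(ij)\in\mathfrak m}|\cos(2\pi a_{ij})| .$$
The bound (3.1) follows from (S.1) and $|\cos x|\le1-\frac12\sin^2x$.

For the last claim, restrict the ranking to the $n'$ labels that occur in the support of $a$. The support contains at least $n'/2$ pairs. By (S.1), the matching on these labels misses it with probability at most $e^{-1/4}$. If the matching meets the support, the conditional probability of $\langle a,v\rangle=0$ is at most $1/2$, because $2a_{ij}\ne0$ there. Hence $\mu(a)\le(1+e^{-1/4})/2<9/10$. ∎

*Proof of Lemma 3.2.* Let $t$ be uniform on $\Gamma_\ell$. Then $2t$ is also uniform, and $|\sin\pi x|\ge2|x|$ for $|x|\le1/2$. For $\lambda>0$,
$$\mathbb Ee^{-\lambda\sin^2(2\pi t)}\le3^{-\ell}\sum_{k\in\mathbb Z}e^{-4\lambda k^2/9^{\ell}}\le3^{-\ell}+\lambda^{-1/2}.$$
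For each unit $\theta$, the vector $\theta a$ is uniform when $a$ is. Apply the exponential Markov inequality with $\lambda=\delta^{-1/2}$ and sum over $\theta$. ∎

*Proof of Lemma 3.3.* We first show that
$$\mathbb P(v_1+v_2=v_3+v_4)\le2^n/(n!)^2.\tag{S.2}$$
Build the four rankings by inserting the labels $j=2,\dots,n$ in turn. Given the orders of the first $j-1$ labels, the insertion positions $t_1,\dots,t_4$ are independent and uniform on $\{0,\dots,j-1\}$. Let $I_k(t)$ be the set of the $t$ lowest labels in the $k$-th order. The equations involving the new label read
$$\mathbf 1_{I_1(t_1)}+\mathbf 1_{I_2(t_2)}=\mathbf 1_{I_3(t_3)}+\mathbf 1_{I_4(t_4)}.\tag{S.3}$$

We count the pairs $(t_1,t_2)$, $(t_1',t_2')$ that give the same left side. If $t_1=t_1'$, then $t_2=t_2'$, and there are $j^2$ such pairs. If $t_1<t_1'$, then
$$I_2(t_2)\setminus I_2(t_2')=I_1(t_1')\setminus I_1(t_1)\neq\emptyset ,$$
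which determines $t_2$ and $t_2'$. The case $t_1>t_1'$ is symmetric. There are at most $2j^2$ pairs in all.

Each side of (S.3) thus has collision probability at most $2/j^2$. By Cauchy–Schwarz, (S.3) holds with conditional probability at most $2/j^2$. Multiplying over $j$ proves (S.2).

Now fix $x\in\mathbb F_3^s$ and consider the relation $v\equiv\sum_kx_kv_k$. It is impossible if $x=0$. If $x$ has one or two nonzero entries, it forces $v=\pm v_k$ for some $k$, since three signs sum to zero modulo $3$ only when they are equal. If $x$ has $q\ge3$ nonzero entries, Fourier inversion bounds its probability by
$$3^{-M}\sum_{a\in\Gamma_1^M}|\varphi(a)|^{q+1}\le3^{-M}\sum_{a\in\Gamma_1^M}|\varphi(a)|^4=\mathbb P(v_1+v_2\equiv v_3+v_4\bmod 3).$$
The coordinates of $v_1+v_2-v_3-v_4$ lie in $\{0,\pm2,\pm4\}$, so this congruence is an equality. Apply (S.2) and sum over $x$. ∎

### S2. Proof of Lemma 5.3

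Put
$$d_0:=M-\lceil\sqrt n\rceil,\qquad T:=\exp(n^{7/4}),\qquad\alpha:=n^{-2/3}.$$
Let $\tau$ be the first $s$ with $X_s>T$. Since $TN^{\lceil\sqrt n\rceil}<T_1$, (5.1) shows that $X_d>T_1$ implies $\tau\le\min\{d,d_0\}$.

We first estimate $\mathbb P(\tau\le d_0)$. Let $s<d_0$ and suppose that $\beta_s\le N^{-2}$. By (4.2), (4.4) and Corollary 4.5,
$$\mathbb E\Big[\frac{X_{s+1}}{X_s}\,\Big|\,V_s\Big]=\frac1{|A_s|}\sum_{a\in A_s}N\mu(a)\le(1+Je^{-\kappa n})\sum_{t\ge0}3^{t}3^{-t(M-s)}+N\beta_s\le1+2^{-\sqrt n}.$$
For $1\le x\le N$ we have $x^{1+\alpha}-1\le2N^\alpha(x-1)$, and $N^\alpha\le\exp(n^{1/3}\log n)$. Under the same assumption, therefore,
$$\mathbb E[X_{s+1}^{1+\alpha}\mid V_s]\le(1+M^{-1})X_s^{1+\alpha}.$$
Iteration gives
$$\mathbb E\big[X_{d_0}^{1+\alpha}\,\mathbf 1(\beta_s\le N^{-2}\text{ for all }s<d_0)\big]\le e .$$
Since $X_s$ is nondecreasing, Markov's inequality yields
$$\mathbb P(\tau\le d_0)\le eT^{-1-\alpha}+MN^2Je^{-M/20}\le3T^{-1-\alpha}.\tag{S.4}$$

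Next, for every $s<M-1$, (4.2) gives
$$\mathbb E[W_{s+1}\mid V_s]=\sum_{a\in A_s\text{ good}}\operatorname{ord}(a)^{s-M}h(a)\le(1+M^{-1})W_s .$$
Grouping the terms of $W_s$ by order and using (4.4), we also have $W_s\le(J+1)X_s$. Finally, $X_\tau\le NT$ by (5.1). Conditioning at time $\tau$ and using (S.4), we obtain
$$\mathbb E[W_d\mathbf 1(X_d>T_1)]\le e\,\mathbb E[W_\tau\mathbf 1(\tau\le d_0)]\le3e(J+1)NT^{-\alpha}.$$
Since $T^\alpha=\exp(n^{13/12})$, this is at most $(n!)^{-2}$. ∎
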